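# Weight Decay Can Break NAMO-D: Exact Spectral Radii and a Sharp Clamping Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** NAMO-D multiplies Muon's orthogonalized momentum by column-wise Adam-type stepsizes, clamped by a parameter $c\in(0,1]$. Its convergence theory omits weight decay, while its experiments apply the same stepsizes to a decay term with coefficient $\lambda$. We determine how far the theory extends to that version. Muon and NAMO minimize convex losses over the spectral-norm ball of radius $1/\lambda$. For every $c<1$, NAMO-D can fail to do so on a least-squares problem with two unknowns, even with exact gradients. What remains is a guarantee with two radii. The iterates are confined to radius $K/\lambda$, up to a discretization error, and compete with all matrices of norm at most $\rho/\lambda$, where
$$K=\frac{c+c^{-1}}2,\qquad \rho=\frac{1-(K^2-1)\sqrt{K^2+1}}{K^2}.$$
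We show that neither constant can be improved. The inner radius is negative exactly when $c<(\sqrt5-2)^{1/2}\approx0.486$, which includes the value $c=0.1$ used for GPT-2 pretraining. In this range there is a smooth, strongly convex loss, minimized at the origin, on which every iterate stays a fixed amount above the minimum.

## 1 Introduction

Optimizers are often analyzed without weight decay and then run with it. For methods with bounded updates, decoupled weight decay (Loshchilov and Hutter, 2019) changes the problem being solved, because it imposes a norm constraint. An adaptive stepsize must then be compatible with both the update direction and the constraint set.

For a matrix with compact singular value decomposition $M=U\Sigma V^T$, write $\operatorname{Orth}(M)=UV^T$. Muon (Jordan et al., 2024) orthogonalizes its momentum, $O_t=\operatorname{Orth}(M_t)$. With weight decay $\lambda>0$, its update is
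$$\Theta_t=\Theta_{t-1}-\eta\,(O_t+\lambda\Theta_{t-1}).$$
This is a Frank–Wolfe step for the problem
$$\min\ \mathcal L(\Theta)\quad\text{subject to}\quad\|\Theta\|_2\le1/\lambda. \tag{1}$$

Zhang, Liu and Schaeffer (2026) add Adam-type stepsizes to Muon. NAMO uses a scalar $\alpha_t$. NAMO-D uses a diagonal matrix $D_t$, whose entries are clamped between $c$ and $1/c$ times their unclamped mean. For $\lambda=0$, they prove that NAMO-D converges for every fixed $c\in(0,1]$, with $c$ affecting only the constants. Their experiments (Section 4.1 of their paper) use
$$\Theta_t=\Theta_{t-1}-\eta\,(O_t+\lambda\Theta_{t-1})D_t. \tag{2}$$
When $D_t\ne0$, the step in (2) vanishes exactly when Muon's does. One might therefore expect their theorems to extend to (1).

In this work we show that this extension is false for every $c<1$, and we find the sharp statement that replaces it. In (2), the columns move toward the Frank–Wolfe point at different speeds. This can push the iterate out of the ball, and it can increase the loss to first order. The farther out the iterate is, the easier such an increase becomes. We bound both effects and construct convex losses on which they persist at full strength.

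### 1.1 Related work

The constrained view of Muon is developed by Pethick et al. (2025), Kovalev (2025), Chen, Li and Liu (2025), and Sfyraki and Wang (2025). Xie and Li (2024) give a related description of AdamW. These are the closest positive results, and all use a scalar decay rate. Our upper bounds at $c=1$ follow their arguments. Separate Frank–Wolfe stepsizes for separate blocks are harmless on product sets (Lacoste-Julien et al., 2013), but the spectral-norm ball is not a product over columns.

Known failures of Muon have other causes: nonsmoothness (Parshakova et al., 2026), a fixed momentum coefficient (Huang, Pu and Johansson, 2026), or a minimizer outside the ball (Apte, 2026). Muon solves (1) in all of our examples. Zhang and Lin (2026) show that row normalization without weight decay costs a dimension factor, although the method still converges. Bolte, Combettes and Pauwels (2024) construct Frank–Wolfe iterates that do not converge, while their function values remain asymptotically optimal.

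The constant $K$ is the Kantorovich constant, which controls the angle through which a positive definite matrix can turn a vector (Gustafson, 1968). We also use the ODE method of stochastic approximation (Benaïm, 1999; Barakat and Bianchi, 2021) and the approximation of averaged controls by rapid switching (Warga, 1972). The estimates of the moment errors follow Cutkosky and Mehta (2020) and Zhang, Liu and Schaeffer (2026).

### 1.2 Contributions and Organization

We prove a dimension-free norm bound and a convergence guarantee for (2), with radii $K/\lambda$ and $\rho/\lambda$. We then give three counterexamples. The first shows that every $c<1$ can make the solution of (1) repelling. The other two show that $\rho$ and $K$ are optimal. Each stochastic example is a fixed problem with bounded symmetric noise, chosen independently of the horizon, the learning rate and the momentum coefficients. To our knowledge, (2) has not been analyzed before.

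Section 2 states the algorithm and assumptions. Section 3 gives the guarantees, Section 4 gives the counterexamples, and Section 5 concludes. Complete proofs are in Appendices A–F.

## 2 NAMO and NAMO-D with Weight Decay

We write $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms on $\mathbb R^{m\times n}$. The Euclidean norm is $\|\cdot\|$, and $z_+=\max\{z,0\}$. We use the assumptions of Zhang, Liu and Schaeffer (2026), with the batch size absorbed into $\sigma$.

**Assumption 1.** There is $L>0$ such that $\|\nabla\mathcal L(\Theta)-\nabla\mathcal L(\Theta')\|_*\le L\|\Theta-\Theta'\|_2$ for all $\Theta,\Theta'$.

**Assumption 2.** Conditionally on the past, the stochastic gradient $G_t$ has mean $\nabla\mathcal L(\Theta_{t-1})$ and satisfies $\mathbb E\|G_t-\nabla\mathcal L(\Theta_{t-1})\|_F^2\le\sigma^2$.

A superscript $j$ denotes the $j$-th column or entry.

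> **Algorithm 1: NAMO-D with weight decay**
>
> **Require:** $\Theta_0$; $\eta,\lambda,\epsilon>0$; $0\le\mu_1\le\mu_2<1$; $c\in(0,1]$. Set $M_0=0$ and $\mathbf v_0=0$.
>
> For $t=1,\dots,T$:
> 1. $M_t=\mu_1M_{t-1}+(1-\mu_1)G_t$ and $\mathbf v_t^j=\mu_2\mathbf v_{t-1}^j+(1-\mu_2)\|G_t^j\|^2$.
> 2. $\hat M_t=M_t/(1-\mu_1^t)$, $\hat{\mathbf v}_t=\mathbf v_t/(1-\mu_2^t)$ and $\epsilon_t=\epsilon/\sqrt{1-\mu_2^t}$.
> 3. $d_t^j=\|\hat M_t^j\|/\big((\hat{\mathbf v}_t^j)^{1/2}+\epsilon_t\big)$ and $\bar d_t=\frac1n\sum_jd_t^j$.
> 4. $D_t=\operatorname{diag}_j\big(\min\{\max\{d_t^j,c\bar d_t\},\bar d_t/c\}\big)$.
> 5. $O_t=\operatorname{Orth}(M_t)$ and $\Theta_t=\Theta_{t-1}-\eta(O_t+\lambda\Theta_{t-1})D_t$.

NAMO replaces $D_t$ by $\alpha_tI$, where $\alpha_t=\|\hat M_t\|_F/\big((\sum_j\hat{\mathbf v}_t^j)^{1/2}+\epsilon_t\big)$. The results of Section 3 apply to it with $c=1$ and $\bar d_t=\alpha_t$.

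Put $A=\sqrt{(1-\mu_1)/(1-\mu_2)}$, and regard $c$ and $\lambda$ as fixed. A choice of $(\eta,\mu_1,\mu_2,\epsilon)$ for each $T$ is an *admissible tuning* if, as $T\to\infty$,
$$A=\mathcal O(1),\qquad\epsilon\to0,\qquad\eta T\to\infty,\qquad\frac{\eta}{1-\mu_1}\to0,\qquad(1-\mu_1)\log T\to0.$$
The stochastic tuning of Zhang, Liu and Schaeffer is admissible: $\eta\asymp T^{-3/4}$, $1-\mu_1\asymp1-\mu_2\asymp T^{-1/2}$ and $\epsilon=\mathcal O(T^{-1/2})$.

For $r\in\mathbb R$, define
$$\mathcal G_r(\Theta)=\frac r\lambda\|\nabla\mathcal L(\Theta)\|_*+\langle\nabla\mathcal L(\Theta),\Theta\rangle .$$
For $r\ge0$, this is the Frank–Wolfe gap for the ball of radius $r/\lambda$. Let $\mathcal L_r^*$ be the minimum of $\mathcal L$ on that ball. If $\mathcal L$ is convex, then $\mathcal G_r\ge\mathcal L-\mathcal L_r^*$.

The two constants of the paper are
$$K=\frac{c+c^{-1}}2,\qquad\rho=\frac{1-(K^2-1)\sqrt{K^2+1}}{K^2}.$$
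Both equal $1$ at $c=1$.

The substitution $\Theta'=\lambda\Theta$, $\eta'=\lambda\eta$, $\mathcal L'(\Theta')=\lambda\mathcal L(\Theta'/\lambda)$ leaves all gradients unchanged and turns the decay coefficient into $1$. We therefore take $\lambda=1$ in all proofs and proof sketches.

## 3 Convergence Analysis

Both guarantees come from one fact. If $cI\preceq D\preceq c^{-1}I$, then $(D-cI)(c^{-1}I-D)\succeq0$, that is,
$$I+D^2\preceq2KD. \tag{3}$$

### 3.1 The outer radius

**Theorem 3 (Norm of the iterates).** *Suppose $\eta\lambda A\le c/2$, and let $K_\eta=K+\eta\lambda A(K^2-1)$. For every sequence of gradients,*
$$\big(\lambda\|\Theta_t\|_2-K_\eta\big)_+\le(1-c\eta\lambda\bar d_t)\,\big(\lambda\|\Theta_{t-1}\|_2-K_\eta\big)_+ .$$
*In particular, the ball of radius $K_\eta/\lambda$ is invariant.*

**Proof sketch.** For a unit vector $x$, we have $\|\Theta_tx\|\le\|\Theta_{t-1}\|_2\|x-\eta D_tx\|+\eta\|D_tx\|$. By (3), subtracting $\eta D_tx$ shortens $x$ by at least $\eta\|D_tx\|/K_\eta$. See Appendix B. ∎

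### 3.2 The inner radius

**Theorem 4 (Convergence relative to the inner ball).** *Suppose that Assumptions 1–2 hold, $\eta\lambda A\le c/2$, and $T(1-\mu_2)\ge1$. Let*
$$\mathcal E_T=\frac1{\eta T}+\frac\eta{1-\mu_1}+\sigma\sqrt{1-\mu_1}.$$
*For every $\Theta_0$,*
$$\mathbb E\Big[\min_{0\le t<T}\mathcal G_\rho(\Theta_t)\Big]_+\le C\sqrt{\mathcal E_T}.$$
*If $\mathcal L$ is convex and $\rho\ge0$, then also*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\mathcal L(\Theta_t)-\mathcal L_\rho^*\big]_+\le C\sqrt{\mathcal E_T}.$$
*The constant $C$ depends only on $\mathcal L,\Theta_0,m,n,c,\lambda$ and upper bounds for $\sigma,A,\epsilon$.*

**Proof sketch.** Applying (3) to each singular vector of $M$ gives, for $\|\Theta\|_2\le K$ and an explicit $a>0$,
$$\langle M,(\operatorname{Orth}(M)+\Theta)D\rangle\ge a\big(\rho\|M\|_*+\langle M,\Theta\rangle\big).$$
Up to errors of average size $\mathcal O(\eta\mathcal E_T)$, each step thus lowers the loss by at least $a\eta\bar d_t\mathcal G_\rho$ (Appendix C, Steps 1–2). We sum over $t$ and remove the weights $\bar d_t$ by Cauchy–Schwarz (Steps 3–4). ∎

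The bounds tend to zero under every admissible tuning. Under the tuning of Zhang, Liu and Schaeffer they are $\mathcal O(T^{-1/8})$, the order of their fixed-batch bound without weight decay. For NAMO, and for NAMO-D with $c=1$, Theorems 3–4 give the expected extension to (1).

## 4 Counterexamples

### 4.1 Every clamp $c<1$ can make the solution repelling

**Theorem 5 (Least squares with two unknowns).** *Fix $c\in(0,1)$. In each setting below there is a strongly convex quadratic loss on $\mathbb R^{1\times2}$ with the following property. Let $\Theta^*$ solve (1). For every $\Theta_0\ne\Theta^*$, there is $\delta>0$ such that $\|\Theta_t-\Theta^*\|_2\ge\delta$ in the stated sense.*

*(a) Gradients are exact, and $\epsilon>0$ and $\mu_1\le\mu_2$ are arbitrary and fixed. The bound holds for all sufficiently small $\eta$ and all $t\ge0$.*

*(b) The noise is additive, with i.i.d. entries uniform on $\{\pm\sigma/\sqrt2\}$ for an arbitrary fixed $\sigma>0$. Under every admissible tuning, the bound holds for all $t\le T$ with probability tending to one.*

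**Proof sketch.** The gradient does not vanish at $\Theta^*$, and its two entries receive different stepsizes. For a suitable Hessian, this makes the linearized dynamics repelling in every direction. The iterates then cannot enter a small ellipse around $\Theta^*$. See Appendix D. ∎

### 4.2 Both radii are optimal

For $1\le R\le K$, define
$$\rho_R=K^{-2}-\sqrt{(1-K^{-2})(R^2-K^{-2})}.$$
Then $\rho_K=\rho$ and $\rho_1=2K^{-2}-1$.

**Theorem 6 (Sharpness of the inner radius).** *Fix $c\in(0,1)$, $R\in[1,K]$ and a real number $r>\rho_R$. There are dimensions $m,n$, a strongly convex loss and bounded symmetric noise satisfying Assumptions 1–2, a point $\Theta_0$ with $\lambda\|\Theta_0\|_2\le R$, and $\delta>0$, with the following properties.*

*(a) The unconstrained minimizer $\Theta^*$ satisfies $\lambda\|\Theta^*\|_2=r_+$.*

*(b) Under every admissible tuning, with probability tending to one,*
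$$\mathcal L(\Theta_t)-\mathcal L(\Theta^*)\ge\delta\quad\text{and}\quad\mathcal G_r(\Theta_t)\ge\delta\qquad\text{for all }0\le t\le T.$$

Taking $R=K$ shows that neither conclusion of Theorem 4 holds with a larger radius.

**Proof sketch.** The main part of the loss is $\sum_i(\tau-\langle v,\theta_i\rangle)_+^2$, where the $\theta_i$ are rows of $\Theta$ and $\tau\le r$. While a row's term is zero, rapidly switching directions and stepsizes hold the row near a point of norm almost $R$. Once per period the row receives the direction $v$. Unequal stepsizes then make $\langle v,\theta_i\rangle$ fall below $\tau$ before it recovers (Lemma 13). The rows are staggered, so some term is always positive (Appendix E, Step 1).

The quadratic of Theorem 5 oscillates and supplies the timing (Lemma 12). Since orthogonalization ignores the size of each row's gradient, the timing signal can be transmitted by terms too small to spoil convexity (Steps 2–3). The noise variances set the stepsizes (Step 4), and the iterates remain near the resulting motion (Step 5). ∎

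**Theorem 7 (Sharpness of the outer radius).** *Fix $c\in(0,1)$ and $\gamma>0$. There are a strongly convex loss and bounded symmetric noise satisfying Assumptions 1–2, and a point $\Theta_0$ with $\lambda\|\Theta_0\|_2<1$, such that under every admissible tuning*
$$\mathbb P\big(\lambda\|\Theta_T\|_2\ge K-\gamma\big)\to1 .$$

**Proof sketch.** We keep one row of the preceding construction and drop the main part of the loss. The periodic motion then attracts this row even when it starts at zero. See Appendix F. ∎

Theorem 4 and the case $R=K$ of Theorem 6 give a complete criterion.

**Corollary 8 (Exact threshold).** *Fix $c\in(0,1)$, $r\ge0$ and an admissible tuning. The following are equivalent.*

*(i) $r\le\rho$.*

*(ii) For every convex problem satisfying Assumptions 1–2 that has a global minimizer of spectral norm at most $r/\lambda$, and for every $\Theta_0$, we have $\frac1T\sum_{t<T}\mathbb E\,\mathcal L(\Theta_t)\to\min\mathcal L$.*

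The inequality $\rho\ge0$ reads $(K^2-1)^2(K^2+1)\le1$, or $K^2\le(1+\sqrt5)/2$. It is equivalent to
$$c\ge c_*:=\sqrt{\sqrt5-2}\approx0.486 .$$
Below $c_*$, NAMO-D can fail even when the loss is minimized at the origin, the point that weight decay itself favors. For $c<\sqrt2-1$ we have $\rho_1<0$, so this failure occurs from a starting point feasible for (1).

Near $c=1$ the distortion is of second order: $K-1\sim\frac12(1-c)^2$ and $1-\rho\sim(1+\sqrt2)(1-c)^2$. Table 1 lists the constants for the clamps tested by Zhang, Liu and Schaeffer, who use $0.1$ for GPT-2 (124M) and select $0.9$ for GPT-2 (355M).

**Table 1: Radii in units of $1/\lambda$.**

| $c$ | 0.10 | 0.12 | 0.40 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| $K$ | 5.050 | 4.227 | 1.450 | 1.042 | 1.006 |
| $\rho$ | −4.907 | −4.044 | −0.448 | 0.808 | 0.973 |
| $\rho_1$ | −0.922 | −0.888 | −0.049 | 0.843 | 0.978 |

## 5 Conclusions and Future Work

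With weight decay, the clamp of NAMO-D determines which convex problems the method is guaranteed to solve. Muon's radius $1/\lambda$ splits into $\rho/\lambda$ and $K/\lambda$, and the inner ball disappears below $c_*$.

These are worst-case results and do not conflict with the reported GPT-2 experiments. Theorems 6 and 7 use ill-conditioned losses, state-dependent noise variances, and dimensions that depend on $c$ and the desired accuracy. We do not claim that the rate in Theorem 4 is optimal.

The best constants in a fixed dimension remain open. So does the best inner radius when $\Theta_0$ must be feasible for (1), which our results place between $\rho$ and $\rho_1$.

## References

- A. Apte. Scale weight decay and train better. arXiv:2607.23777, 2026.
- A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.*, 2021.
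- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- J. Bolte, C. W. Combettes and E. Pauwels. The iterates of the Frank–Wolfe algorithm may not converge. *Math. Oper. Res.*, 2024.
- L. Chen, J. Li and Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054, 2025.
- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- K. Gustafson. The angle of an operator and positive operator products. *Bull. Amer. Math. Soc.*, 1968.
- K. Huang, S. Pu and K. H. Johansson. Muon attains $\mathcal O(\varepsilon^{-3})$ iteration complexity under shuffling. arXiv:2611.18124, 2026.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
- S. Lacoste-Julien, M. Jaggi, M. Schmidt and P. Pletscher. Block-coordinate Frank–Wolfe optimization for structural SVMs. *ICML*, 2013.
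- I. Loshchilov and F. Hutter. Decoupled weight decay regularization. *ICLR*, 2019.
- T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
- T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.
- M.-E. Sfyraki and J.-K. Wang. Lions and Muons: Optimization via stochastic Frank–Wolfe under heavy-tailed noise. arXiv:2506.04192, 2025.
- J. Warga. *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.
- S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. *ICML*, 2024.
- J. Zhang and T. Lin. The row normalization puzzle in Muon. arXiv:2609.39114, 2026.
- M. Zhang, Y. Liu and H. Schaeffer. Adam improves Muon: Adaptive moment estimation with orthogonalized momentum. arXiv:2602.17080, 2026.

## Appendix A. Useful Lemmata

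### A.1 Moment weights and matrix inequalities

For $k=1,2$ and $1\le i\le t$, let $\omega_{k,t,i}=(1-\mu_k)\mu_k^{t-i}/(1-\mu_k^t)$. These weights sum to one over $i$, and
$$\hat M_t=\sum_i\omega_{1,t,i}G_i,\qquad\hat{\mathbf v}_t^j=\sum_i\omega_{2,t,i}\|G_i^j\|^2 .$$
The first assertion below is due to Zhang, Liu and Schaeffer (2026).

**Lemma 9.** *The numbers $\alpha_t$, $\bar d_t$ and $\|D_t\|_2$ are at most $A$. Moreover,*
$$\frac1{1-\mu_k^t}\le1+\frac1{t(1-\mu_k)},\qquad\sum_i\omega_{k,t,i}^2\le1-\mu_k+\frac1t,\qquad\sum_i\omega_{k,t,i}(t-i)\le\frac1{1-\mu_k}.$$

*Proof.* Since $\mu_1\le\mu_2$, we have $\omega_{1,t,i}\le A^2\omega_{2,t,i}$. Jensen's inequality gives $\|\hat M_t^j\|^2\le A^2\hat{\mathbf v}_t^j$, so $d_t^j\le A$ and $\alpha_t\le A$. Each clamped entry lies between $d_t^j$ and $\bar d_t$.

The first displayed bound follows from $1-\mu^t\ge t(1-\mu)\mu^t$. The second follows from the first, since the sum of squares is at most the largest weight. The third holds because truncating a geometric distribution lowers its mean. ∎

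**Lemma 10.** *Let $cI\preceq D\preceq c^{-1}I$.*

*(a) If $0\le h\le c/2$ and $R\ge K+h(K^2-1)$, then every unit vector $x$ satisfies*
$$R\|(I-hD)x\|+h\|Dx\|\le R .$$

*(b) Let $q=\sqrt{K^2+1}$ and $a=Kq/(1+q)$. For all $M$ and $\Theta$,*
$$\langle M,(\operatorname{Orth}(M)+\Theta)D\rangle\ge a\big(\rho\|M\|_*+\langle M,\Theta\rangle\big)-c^{-1}(\|\Theta\|_2-K)_+\|M\|_* .$$

*Proof.* (a) Since $cK\le1$, we have $hK\le1/2$. Therefore
$$(R^2-1)(1-hK)\ge(K^2-1)(1+2hK)(1-hK)\ge K^2-1 .$$
Equivalently, $1-hK(1-R^{-2})\ge K^2/R^2$. Put $y=\|Dx\|$. By (3), $2K\langle x,Dx\rangle\ge1+y^2$, so
$$\Big(1-\frac{hy}R\Big)^2-\|(I-hD)x\|^2\ge\frac hK\Big[1-\frac{2Ky}R+\big(1-hK(1-R^{-2})\big)y^2\Big]\ge\frac hK\Big(1-\frac{Ky}R\Big)^2\ge0 .$$
As $hy/R\le1/2$, we may take square roots.

(b) Put $b=K-a=K/(1+q)$, so that $a=qb$. For a unit vector $v$, let $p=\langle v,Dv\rangle$ and $y=\|(D-aI)v\|$. Since $0<a<c^{-1}$, we have $y\le c^{-1}$. By (3), $y^2\le2bp+a^2-1$. Hence
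$$p-Ky\ge\frac{y^2+1-a^2}{2b}-Ky\ge\frac{1-a^2-K^2b^2}{2b}=a\rho .$$
The last equality follows from
$$1-a^2-K^2b^2=\frac{b^2}{K^2}\big[(1+q)^2-K^2q^2-K^4\big]=\frac{2b^2q}{K^2}\big[1-(K^2-1)q\big].$$
Now write the compact singular value decomposition as $M=\sum_is_iu_iv_i^T$, and let $p_i,y_i$ correspond to $v_i$. Then
$$\langle M,(\operatorname{Orth}(M)+\Theta)D\rangle-a\langle M,\Theta\rangle=\sum_is_i\big(p_i+u_i^T\Theta(D-aI)v_i\big)\ge\sum_is_i\big(p_i-\|\Theta\|_2\,y_i\big).$$
The bounds $p_i-Ky_i\ge a\rho$ and $y_i\le c^{-1}$ finish the proof. ∎

### A.2 Block problems and traps

All counterexamples have the following form. Partition the $n$ columns into nonempty blocks $B_1,\dots,B_m$. Identify $x\in\mathbb R^n$ with the matrix whose $i$-th row equals $x_{B_i}$ on $B_i$ and is zero elsewhere. The singular values of this matrix are the block norms $\|x_{B_i}\|$. Its $j$-th column has norm $|x_j|$, and $\operatorname{Orth}$ normalizes each nonzero block.

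Let $f:\mathbb R^n\to\mathbb R$ be strongly convex with Lipschitz gradient $g=\nabla f$. Let $\varsigma:\mathbb R^n\to[0,\infty)^n$ be bounded and continuous. Writing $x$ for the orthogonal projection of $\Theta$ onto the matrices of block form, set
$$\mathcal L(\Theta)=f(x)+\tfrac12\|\Theta-x\|_F^2,\qquad G_t=\nabla\mathcal L(\Theta_{t-1})+\varsigma(x_{t-1})\odot\xi_t .$$
Here the $\xi_t$ are independent and uniform on $\{\pm1\}^n$. This loss is strongly convex, and Assumptions 1–2 hold. Iterates that start in block form remain so, and we denote them by $x_t$.

We consider two limits.

- **(E)** Here $\varsigma=0$, the parameters $\mu_1,\mu_2$ and $\epsilon=\epsilon_0>0$ are fixed, $T=\infty$, and $\eta\to0$.
- **(N)** Here every $\varsigma_j$ is positive, the tuning is admissible, and $T\to\infty$. We put $\epsilon_0=0$.

Let $U$ be the open set on which no block of $g$ vanishes. On $U$, define
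$$S_B(x)=-\frac{g_B(x)}{\|g_B(x)\|},\qquad d_j(x)=\frac{|g_j(x)|}{\sqrt{g_j(x)^2+\varsigma_j(x)^2}+\epsilon_0},\qquad F(x)=D(x)\big(S(x)-x\big).$$
The matrix $D(x)$ is obtained by clamping the $d_j(x)$ around their mean, as in Algorithm 1. The field $F$ is continuous on $U$.

A closed set $\mathcal T$ is a *trap* if each boundary point $x$ lies in $U$ and has a neighborhood in which $\mathcal T$ is given by finitely many $C^1$ inequalities $V_l\le0$, with $V_l(x)=0$ and $\langle\nabla V_l(x),F(x)\rangle<0$.

**Lemma 11.** *Fix a block problem and $x_0$. There are times $t_0$ with $\eta t_0\to0$ such that the following statements hold. In (E) they hold for all small $\eta$, and in (N) with probability tending to one.*

*(a) We have $x_t=x_{t-1}+\eta\big(F(x_{t-1})+o(1)\big)$, uniformly over those $t\in[t_0,T]$ for which $x_{t-1}$ lies in a given compact subset of $U$.*

*(b) If $x_0$ is an interior point of a given trap $\mathcal T$, then $x_t\in\mathcal T$ for all $t\le T$.*

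*Proof.* Theorem 3, whose proof uses only Lemmas 9–10, confines the iterates to a fixed compact set. Hence $\|x_t-x_{t-1}\|\le C\eta$. In both limits, $\eta/(1-\mu_2)\to0$. Set $t_0=\lceil(\eta(1-\mu_2))^{-1/2}\rceil$. Then $\eta t_0\to0$ and $(1-\mu_2)t_0\to\infty$, so $\epsilon_t\to\epsilon_0$ uniformly for $t\ge t_0$.

(a) Let $\psi_j=g_j^2+\varsigma_j^2$. In block coordinates,
$$\hat M_t^j=\sum_i\omega_{1,t,i}\big[g_j(x_{i-1})+\varsigma_j(x_{i-1})\xi_i^j\big],\qquad\hat{\mathbf v}_t^j=\sum_i\omega_{2,t,i}\big[\psi_j(x_{i-1})+2(g_j\varsigma_j)(x_{i-1})\xi_i^j\big].$$
Lemma 9 gives $\sum_i\omega_{k,t,i}\|x_{i-1}-x_{t-1}\|\le C\eta/(1-\mu_2)\to0$. By uniform continuity, the parts without $\xi$ equal $g_j(x_{t-1})+o(1)$ and $\psi_j(x_{t-1})+o(1)$.

The parts containing $\xi$ vanish in (E). In (N), they are weighted sums of bounded martingale differences, with $\sum_i\omega_{k,t,i}^2\le2(1-\mu_1)$ for $t\ge t_0$ and large $T$. By the Azuma–Hoeffding inequality and a union bound, all of them are $\mathcal O(\sqrt{(1-\mu_1)\log T})=o(1)$ with probability at least $1-2n/T$. We work on this event.

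The denominators $\sqrt{\psi_j}+\epsilon_0$ are bounded away from zero on compact sets, so $D_t=D(x_{t-1})+o(1)$. On compact subsets of $U$ we also have $-O_t=S(x_{t-1})+o(1)$. This proves (a).

(b) Suppose that exits occur on this event along a sequence of runs approaching the limit, and let $t$ be the first exit time in each run. Since $x_0$ is interior and $\eta t_0\to0$, eventually $t\ge t_0$. Along a subsequence, $x_{t-1}$ and $x_t$ converge to a boundary point $x$, and $V_l(x_t)>0\ge V_l(x_{t-1})$ for one fixed $l$. But (a) gives
$$\frac{V_l(x_t)-V_l(x_{t-1})}{\eta}\to\langle\nabla V_l(x),F(x)\rangle<0,$$
a contradiction. ∎

### A.3 A convex oscillator

Let $e=(4/5,3/5)$ and $q=(3/5,-4/5)$. Given $\beta_0\in(0,1)$, define $h\in\mathbb R^2$ by
$$h_1q_1=\frac12-\frac3{2\beta_0},\qquad h_2q_2=\frac12+\frac3{2\beta_0},$$
and put
$$f_0(y)=\tfrac12\langle h,y-e\rangle^2+\tfrac12\big(\langle e,y\rangle-2\big)^2. \tag{4}$$
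Since $\langle h,q\rangle=1$ and $\langle e,q\rangle=0$, the Hessian $hh^T+ee^T$ is positive definite. Also $\nabla f_0(e)=-e$, so $e$ minimizes $f_0$ on the unit disc.

The Jacobian of $S_0=-\nabla f_0/\|\nabla f_0\|$ at $e$ is $-qq^T(hh^T+ee^T)=-qh^T$. For $\beta\in(0,1)$, let $D_\beta=\operatorname{diag}(1+\beta,1-\beta)$ and $J_\beta=-D_\beta(I+qh^T)$. Then
$$D_\beta(S_0(y)-y)=J_\beta(y-e)+\mathcal O(\|y-e\|^2),\qquad\operatorname{tr}J_\beta=3\Big(\frac\beta{\beta_0}-1\Big),\qquad\det J_\beta=2(1-\beta^2). \tag{5}$$
Both eigenvalues of $J_\beta$ therefore have positive real part if $\beta>\beta_0$, and negative real part if $\beta<\beta_0$.

**Lemma 12.** *Let $c<1$, $\beta_0=(1-c)/2$ and $P=2\pi/\sqrt{2(1-\beta_0^2)}$. For every $\iota>0$, there are a compact region $\mathcal A$ between two nested ellipses centered at $e$, a continuous function $\beta:\mathcal A\to(0,1-c)$, and a smooth phase $\phi:\mathbb R^2\setminus\{e\}\to\mathbb R/P\mathbb Z$, with the following properties.*

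*(a) Both entries of $\nabla f_0$ are nonzero on $\mathcal A$, and the interior of $\mathcal A$ meets the open unit disc.*

*(b) The field $F_0(y)=D_{\beta(y)}(S_0(y)-y)$ points strictly into $\mathcal A$ on both ellipses.*

*(c) $|\langle\nabla\phi,F_0\rangle-1|\le\iota$ on $\mathcal A$.*

*Proof.* By (5), in suitable linear coordinates $J_{\beta_0}$ generates a rotation of period $P$. Let $\phi$ be $P/2\pi$ times the polar angle of $y-e$ in these coordinates. Then $\langle\nabla\phi,J_{\beta_0}(y-e)\rangle=1$ and $\|\nabla\phi\|\le C/\|y-e\|$. Consequently
$$\langle\nabla\phi,D_\beta(S_0(y)-y)\rangle=1+\mathcal O\big(|\beta-\beta_0|+\|y-e\|\big).$$
Choose $0<\beta_-<\beta_0<\beta_+<1-c$ and a small disc around $e$ so that this error is at most $\iota$ for all $\beta\in[\beta_-,\beta_+]$. Shrink the disc until it excludes $0$ and both entries of $\nabla f_0$ are nonzero on it.

By Lyapunov's theorem, there are positive definite quadratic forms $Q_\pm$ with $\pm\langle\nabla Q_\pm(z),J_{\beta_\pm}z\rangle\ge\|z\|^2$. By (5), the field with $\beta_-$ strictly decreases $Q_-(y-e)$ in a punctured neighborhood of $e$. The field with $\beta_+$ strictly increases $Q_+(y-e)$ in such a neighborhood.

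Take a small level curve of $Q_-$ as the outer ellipse, and a level curve of $Q_+$ strictly inside it as the inner ellipse. Let $\beta(y)\in[\beta_-,\beta_+]$ be continuous, equal to $\beta_-$ on the outer ellipse and to $\beta_+$ on the inner one. This gives (b) and (c). The segment from $e$ to $0$ crosses the interior of $\mathcal A$, which completes (a). ∎

The entries $1\pm\beta(y)$ of $D_{\beta(y)}$ lie in $[c,c^{-1}]$.

### A.4 An extremal periodic motion

Write $\operatorname{clip}(z)=\min\{\max\{z,c\},c^{-1}\}$.

**Lemma 13.** *Let $c<1$, $R\in[1,K]$, $r>\rho_R$ and $P,\gamma>0$. There are a dimension $k$, a unit vector $v\in\mathbb R^k$, numbers $\tau\le r$ and $\zeta\in(0,\gamma]$, a smooth $P$-periodic curve $s$ of unit vectors, and positive continuous $P$-periodic functions $\kappa_1,\dots,\kappa_k$, such that the periodic solution $\theta^\circ$ of*
$$\theta'=\Lambda(\phi)\big(s(\phi)-\theta\big),\qquad\Lambda(\phi)=\operatorname{diag}_j\big(\operatorname{clip}(\kappa_j(\phi)|s_j(\phi)|)\big),$$
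*satisfies:*

*(a) $R-\gamma<\|\theta^\circ(\phi)\|<R$ for all $\phi$;*

*(b) $\min_\phi\langle v,\theta^\circ(\phi)\rangle=\tau-4\zeta$;*

*(c) $s(\phi)=v$ whenever $\langle v,\theta^\circ(\phi)\rangle<\tau+\zeta$.*

*Proof.* We first record a continuity property. Consider $\theta'=b-\Lambda\theta$ with measurable $P$-periodic coefficients, where $\|b\|\le c^{-1}$ and $\Lambda$ is diagonal with entries in $[c,c^{-1}]$. Its unique periodic solution is
$$\theta_j(\phi)=\int_{-\infty}^\phi b_j(t)\exp\Big(-\int_t^\phi\Lambda_{jj}\Big)dt .$$
If the coefficients converge weakly in $L^2(0,P)$, these solutions converge uniformly. Indeed, they are uniformly bounded and uniformly Lipschitz, and every uniform subsequential limit solves the limiting integral equation.

**Step 1: A point where the direction $v$ moves the wrong way.** In $\mathbb R^2$, let
$$v=\frac{(c,1)}{\sqrt{1+c^2}},\qquad\Lambda_+=\operatorname{diag}(c^{-1},c),\qquad u=\Lambda_+v=\frac{(1,c)}{\sqrt{1+c^2}} .$$
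Then $\langle u,v\rangle=1/K$, so $v=K^{-1}u+\sqrt{1-K^{-2}}\,u^\perp$ for a unit vector $u^\perp$ orthogonal to $u$. The point $w^*=K^{-1}u-\sqrt{R^2-K^{-2}}\,u^\perp$ satisfies
$$\|w^*\|=R,\qquad\langle u,w^*\rangle=1/K,\qquad\langle v,w^*\rangle=\rho_R<1 .$$
Move $w^*$ slightly toward $u$. Since $K>1$ and the disc of radius $R\ge1$ is strictly convex, we obtain a point $w$ with nonzero entries such that
$$R-\gamma<\|w\|<R,\qquad\langle v,w\rangle<\min\{r,1\},\qquad\langle v,\Lambda_+(v-w)\rangle=K^{-1}-\langle u,w\rangle<0. \tag{6}$$

**Step 2: Controls whose average attracts to $w$.** For $\alpha\in(0,1)$, put
$$m_1=\alpha c^{-1}+(1-\alpha)c,\qquad m_2=\alpha c^{-2}+(1-\alpha)c^2 .$$
At $\alpha=c^2/(1+c^2)$ we have $m_1=1/K$ and $m_2=1$. Since $\|w\|<K$, we can fix a rational $\alpha=k_1/k_0$ with $\vartheta:=m_1\|w\|/\sqrt{m_2}<1$.

Let $k=2k_0$. Embed $\mathbb R^2$ isometrically in $\mathbb R^k$ by repeating each entry $k_0$ times and dividing by $\sqrt{k_0}$. Repeat the diagonal entries of $\Lambda_+$ likewise, without dividing. We keep the same names, and (6) still holds.

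For $l=1,\dots,k_0$, define a diagonal matrix $\Lambda_l$ as follows. In each of the two groups, it equals $c^{-1}$ on the copies $l+1,\dots,l+k_1$ modulo $k_0$, and $c$ on the others. The averages of $\Lambda_l$ and $\Lambda_l^2$ over $l$ are $m_1I$ and $m_2I$. Moreover,
$$s^{(l)}=\frac{\Lambda_lw}{\sqrt{m_2}\,\|w\|}$$
is a unit vector with nonzero entries. Give the pair $(s,\Lambda)=(\pm s^{(l)},\Lambda_l)$ the weight $(1\pm\vartheta)/(2k_0)$. The weighted average of $\Lambda$ is $m_1I$, and that of $\Lambda s$ is $m_1w$.

**Step 3: A short dip.** For small $\ell>0$, consider the periodic solution of
$$\theta'=\begin{cases}\Lambda_+(v-\theta),&0\le\phi<\ell,\\ v-\theta,&\ell\le\phi<\sqrt\ell,\\ m_1(w-\theta),&\sqrt\ell\le\phi<P.\end{cases}$$
It tends uniformly to $w$ as $\ell\to0$. Let $z=\langle v,\theta\rangle$. By (6), $z'$ approaches a negative constant on the first interval and a positive constant on the second. Hence $z(\ell)<z(0)<z(\sqrt\ell)$ for small $\ell$. On the third interval $z$ is monotone, and $z(P)=z(0)$. We can therefore fix $\ell$ so that
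$$\min z<\min\Big\{r,\ \min_{[\sqrt\ell,P]}z\Big\},\qquad R-\gamma<\|\theta\|<R. \tag{7}$$
These strict inequalities survive small uniform perturbations of $\theta$.

**Step 4: Switching and smoothing.** Split $[\sqrt\ell,P]$ into many equal intervals. On each one, use the $2k_0$ pairs of Step 2 for times proportional to their weights. As the mesh shrinks, $(\Lambda,\Lambda s)$ converges weakly there to $(m_1I,m_1w)$. Thus (7) holds for some piecewise constant $(s,\Lambda)$ with $s=v$ on $[0,\sqrt\ell]$.

All entries of this $s$ are nonzero, so we may set $\kappa_j=\Lambda_{jj}/|s_j|$. On a set of small measure, modify $\kappa$ to be positive and continuous, and modify $s$ to be a smooth periodic curve on the sphere. The curve $s$ needs changing only inside $(\sqrt\ell,P)$. If the set is small enough, (7) still holds.

Finally, choose $\zeta\in(0,\gamma]$ so that the first inequality in (7) has slack at least $5\zeta$, and put $\tau=\min z+4\zeta$. Then $\tau\le r$, and (a) and (b) hold. If $z(\phi)<\tau+\zeta$, then $\phi\in[0,\sqrt\ell]$ modulo $P$, which gives (c). ∎

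## Appendix B. Proof of Theorem 3

Write $D_t=\bar d_tD$ with $cI\preceq D\preceq c^{-1}I$, taking $D=I$ if $\bar d_t=0$. Put $h=\eta\bar d_t\le\eta A\le c/2$. Then $\Theta_t=\Theta_{t-1}(I-hD)-hO_tD$. For a unit vector $x$,
$$\begin{aligned}\|\Theta_tx\|&\le\|\Theta_{t-1}\|_2\,\|(I-hD)x\|+h\|Dx\|\\&\le K_\eta\|(I-hD)x\|+h\|Dx\|+(1-ch)\big(\|\Theta_{t-1}\|_2-K_\eta\big)_+ .\end{aligned}$$
By Lemma 10(a), the first two terms sum to at most $K_\eta$. Taking the supremum over $x$ proves the theorem. ∎

## Appendix C. Proof of Theorem 4

Constants $C$ have the dependence stated in the theorem. Let $E_t=\hat M_t-\nabla\mathcal L(\Theta_{t-1})$ and $X_t=(\|\Theta_t\|_2-K_\eta)_+$.

**Step 1: A descent inequality.** By Theorem 3, the iterates lie in a fixed bounded set. The loss and its gradient are bounded there, and $\|\Theta_t-\Theta_{t-1}\|_2\le C\eta$. Assumption 1 gives
$$\mathcal L(\Theta_t)\le\mathcal L(\Theta_{t-1})-\eta\langle\hat M_t,(O_t+\Theta_{t-1})D_t\rangle+C\eta\|E_t\|_F+C\eta^2 .$$
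Write $D_t=\bar d_tD$ and apply Lemma 10(b) to $\hat M_t$. Then replace $\hat M_t$ by the gradient in the resulting bound, at a further cost of $C\eta\|E_t\|_F$. Since $(\|\Theta_{t-1}\|_2-K)_+\le X_{t-1}+C\eta$, we obtain
$$\mathcal L(\Theta_t)\le\mathcal L(\Theta_{t-1})-a\eta\bar d_t\,\mathcal G_\rho(\Theta_{t-1})+\eta Z_t,\qquad Z_t:=C\big(\|E_t\|_F+\eta+\bar d_tX_{t-1}\big). \tag{8}$$

**Step 2: Bounding the errors.** We have
$$E_t=\sum_i\omega_{1,t,i}\big(G_i-\nabla\mathcal L(\Theta_{i-1})\big)+\sum_i\omega_{1,t,i}\big(\nabla\mathcal L(\Theta_{i-1})-\nabla\mathcal L(\Theta_{t-1})\big).$$
Orthogonality of martingale differences and Lemma 9 give
$$\mathbb E\|E_t\|_F\le\sigma\sqrt{1-\mu_1+1/t}+\frac{C\eta}{1-\mu_1}.$$
Telescoping Theorem 3 gives $c\eta\sum_t\bar d_tX_{t-1}\le X_0$. Since $T(1-\mu_1)\ge1$, it follows that
$$\frac1T\sum_{t=1}^T\mathbb E\big[\|E_t\|_F+Z_t\big]\le C\mathcal E_T. \tag{9}$$

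**Step 3: A weighted bound.** For the first claim, set $z_t=[\min_{0\le i<T}\mathcal G_\rho(\Theta_i)]_+$ for every $t$. Summing (8) gives
$$a\eta\sum_{t=1}^T\bar d_tz_t\le C+\eta\sum_{t=1}^TZ_t. \tag{10}$$
If the minimum is nonpositive, (10) is trivial.

For the second claim, set $z_t=[\mathcal L(\Theta_{t-1})-\mathcal L_\rho^*]_+$. Convexity gives $\mathcal G_\rho\ge\mathcal L-\mathcal L_\rho^*$, and we have $a\eta\bar d_t\le1$. Thus (8) implies $z_{t+1}\le(1-a\eta\bar d_t)z_t+\eta Z_t$, and summing gives (10) again.

In both cases, (9) and (10) yield $\frac1T\sum_t\mathbb E[\bar d_tz_t]\le C\mathcal E_T$.

**Step 4: Removing the weights.** Let $Y_t=(\sum_j\hat{\mathbf v}_t^j)^{1/2}+\epsilon_t$. Assumption 2, the gradient bound, Lemma 9 and $T(1-\mu_2)\ge1$ give $\frac1T\sum_t\mathbb EY_t\le C$. For both algorithms, $\|\hat M_t\|_F\le n\bar d_tY_t$.

In both cases of Step 3, $z_t\le C\|\nabla\mathcal L(\Theta_{t-1})\|_F$, and $z_t$ is bounded. Hence $z_t^2\le C(\bar d_tz_tY_t+\|E_t\|_F)$. Taking square roots and applying Cauchy–Schwarz,
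$$\frac1T\sum_t\mathbb Ez_t\le C\Big(\frac1T\sum_t\mathbb E[\bar d_tz_t]\Big)^{1/2}\Big(\frac1T\sum_t\mathbb EY_t\Big)^{1/2}+C\Big(\frac1T\sum_t\mathbb E\|E_t\|_F\Big)^{1/2}\le C\sqrt{\mathcal E_T}.\qquad∎$$

## Appendix D. Proof of Theorem 5

Use the loss (4) with a single block. Setting (a) is the limit (E). Setting (b) is the limit (N) with $\varsigma_1=\varsigma_2=\sigma/\sqrt2$. Put $\sigma=0$ in setting (a).

**Step 1: Choosing the Hessian.** For every $\beta_0$, the solution of (1) is $e$, and
$$d_j(e)=\frac{e_j}{\sqrt{e_j^2+\sigma^2/2}+\epsilon_0}.$$
Since $\sigma+\epsilon_0>0$, this is strictly increasing in $e_j$. Thus $d_1(e)>d_2(e)>0$. As $c<1$, clamping leaves the two values on opposite sides of their mean. Hence $D(e)=d_0D_\beta$ for some $d_0>0$ and $\beta\in(0,1)$, neither depending on $\beta_0$. Choose $\beta_0=\beta/2$.

**Step 2: The trap.** By (5) and the continuity of $D(y)$, we have $F(y)=d_0J_\beta(y-e)+o(\|y-e\|)$. Since $\beta>\beta_0$, there is a positive definite quadratic form $Q$ with $\langle\nabla Q(z),J_\beta z\rangle\ge\|z\|^2$. Therefore $\{y:Q(y-e)\ge\delta'\}$ is a trap for every sufficiently small $\delta'>0$. Take such a $\delta'<Q(\Theta_0-e)$ and apply Lemma 11(b). ∎

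## Appendix E. Proof of Theorem 6

We construct a block problem for the limit (N).

**Step 1: The region.** Let $\beta_0$ and $P$ be as in Lemma 12. Apply Lemma 13 with this period and $\gamma=1$. Then apply Lemma 12 with $\iota$ so small that
$$\iota\max_\phi\|(\theta^\circ)'(\phi)\|\le c\zeta/2. \tag{11}$$
By Lemma 13(b) and uniform continuity, there is $N$ such that
$$\min_{1\le i\le N}\langle v,\theta^\circ(\phi+iP/N)\rangle\le\tau-3\zeta\quad\text{for every }\phi .$$
Write $\phi_i(y)=\phi(y)+iP/N$.

The blocks are $x=(y,\theta_1,\dots,\theta_N,p)$, with $y\in\mathbb R^2$, $\theta_i\in\mathbb R^k$ and $p\in\mathbb R^{n_0}$. The block $p$ serves only to fix the mean used by the clamp.

For $y\in\mathcal A$, assign a positive continuous *gain* to each column outside $p$. Column $j$ of $y$ has gain $(D_{\beta(y)})_{jj}/|S_{0,j}(y)|$, and column $j$ of $\theta_i$ has gain $\kappa_j(\phi_i(y))$. Choose $n_0$ larger than the maximum over $\mathcal A$ of the sum of these gains.

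Let $\Delta_i=\theta_i-\theta^\circ(\phi_i(y))$, and define the compact set
$$\mathcal T=\{x:\ y\in\mathcal A,\ \ \|\Delta_i\|\le\zeta\text{ for all }i,\ \ \|p\|_\infty\le2\}.$$
Put $H_i=(\tau-\langle v,\theta_i\rangle)_+$. By the choice of $N$ and Lemma 13(c), on $\mathcal T$ we have
$$\sum_iH_i^2\ge4\zeta^2,\qquad H_i>0\ \Longrightarrow\ s(\phi_i(y))=v. \tag{12}$$

**Step 2: The loss.** Write $\theta=(\theta_1,\dots,\theta_N)$. Choose a smooth compactly supported function $\Gamma(y,\theta)$ that equals $-\sum_i\langle s(\phi_i(y)),\theta_i\rangle$ near $\mathcal A\times\{0\}$. For small $\nu>0$, set
$$W(x)=f_0(y)+\tfrac12\|\nu^2\theta\|^2+\nu\,\Gamma(y,\nu^2\theta)+\tfrac12\|p-3\cdot\mathbf 1\|^2 .$$
In the variables $(y,\nu^2\theta,p)$, this is a fixed strongly convex quadratic plus a function with Hessian $\mathcal O(\nu)$. Hence $W$ is strongly convex with bounded Hessian for small $\nu$.

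Choose a smooth convex function $\chi$ that vanishes on $(-\infty,\zeta^2]$ and has $\chi'=1$ on $[2\zeta^2,\infty)$. Define
$$x^*=(0,r_+v,\dots,r_+v,0),\qquad f_1=\sum_iH_i^2+\nu W,\qquad f=\chi(f_1)+\frac{\nu^5}2\|x-x^*\|^2 .$$
Since $\chi$ is nondecreasing, $f$ is strongly convex. The gradient of $\chi(f_1)$ is locally Lipschitz and equals $\nabla f_1$ outside the compact set $\{f_1\le2\zeta^2\}$. So $\nabla f$ is globally Lipschitz.

All $H_i$ vanish at $x^*$, because $\tau\le r$. Also, $W$ is bounded on $\mathcal T\cup\{x^*\}$ uniformly in $\nu\le1$. By (12), for small $\nu$ we have $f_1(x^*)\le\zeta^2$ and $f_1\ge3\zeta^2$ on $\mathcal T$. Therefore
$$f(x^*)=0=\min f,\qquad f\ge\zeta^2\ \text{ on }\mathcal T. \tag{13}$$
The matrix $x^*$ has spectral norm $r_+$, which proves (a).

**Step 3: The directions.** On $\mathcal T$ we have $\chi'(f_1)=1$. Using (12), uniformly on $\mathcal T$ as $\nu\to0$,
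$$\begin{aligned}\nabla_yf&=\nu\big(\nabla f_0(y)+\mathcal O(\nu)\big),\\ \nabla_{\theta_i}f&=-(2H_i+\nu^4)\,s(\phi_i(y))+\mathcal O(\nu^5),\\ \nabla_pf&=\nu\big(p-3\cdot\mathbf 1+\mathcal O(\nu)\big).\end{aligned}$$
Thus $\mathcal T\subset U$ for small $\nu$, and
$$S_y=S_0(y)+\mathcal O(\nu),\qquad S_{\theta_i}=s(\phi_i(y))+\mathcal O(\nu). \tag{14}$$
The nuclear norm of the gradient is the sum of its block norms. Since $r\ge\tau$, for small $\nu$ we get
$$\mathcal G_r(x)=\sum_i2H_i\big(r-\langle v,\theta_i\rangle\big)+\mathcal O(\nu)\ge2\sum_iH_i^2-\mathcal O(\nu)\ge\zeta^2\quad\text{on }\mathcal T. \tag{15}$$

**Step 4: The noise.** Index all columns by $j=1,\dots,n$, and write $b_j(x)$ for the gains from Step 1. Give every column of $p$ the gain
$$b_j(x)=\frac{n-\sum_{l\notin p}b_l(x)|S_l(x)|}{\|S_p(x)\|_1}.$$
This is continuous on $\mathcal T$, and it is positive by the choice of $n_0$. By construction, $\frac1n\sum_jb_j|S_j|=1$.

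Choose $d_0>0$ with $d_0b_j<1$ on $\mathcal T$ for all $j$. If column $j$ belongs to block $B$, define on $\mathcal T$
$$\varsigma_j=\Big(\frac{\|g_B\|^2}{(d_0b_j)^2}-g_j^2\Big)^{1/2}>0 .$$
By Tietze's theorem, $\varsigma_j$ extends to a bounded positive continuous function on $\mathbb R^n$. On $\mathcal T$, the unclamped stepsizes are $d_j(x)=d_0b_j|S_j|$, and their mean is $d_0$. Hence
$$D(x)=d_0\operatorname{diag}_j\big(\operatorname{clip}(b_j|S_j|)\big).$$

**Step 5: The region is a trap.** The gains outside $p$ do not depend on $\nu$. By (14), as $\nu\to0$, the $y$- and $\theta_i$-components of $F/d_0$ converge uniformly on $\mathcal T$ to
$$\dot y=F_0(y),\qquad\dot\theta_i=\Lambda(\phi_i)\big(s(\phi_i)-\theta_i\big).$$
This limiting field points strictly inward on both ellipses bounding $\mathcal A$. Along it,
$$\dot\Delta_i=-\Lambda(\phi_i)\Delta_i+\big(1-\langle\nabla\phi,F_0\rangle\big)(\theta^\circ)'(\phi_i).$$
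Using $\Lambda\succeq cI$, Lemma 12(c) and (11), we obtain
$$\frac d{dt}\,\frac12\|\Delta_i\|^2\le-c\|\Delta_i\|^2+\frac{c\zeta}2\|\Delta_i\|\le-\frac{c\zeta^2}2\qquad\text{whenever }\|\Delta_i\|\ge\zeta. \tag{16}$$
The functions defining $\mathcal T$ are $C^1$ near $\mathcal T$ and do not depend on $\nu$. By compactness, the strict inward inequalities therefore hold for $F$ once $\nu$ is small. On the faces $|p_j|=2$, the field $F$ points strictly inward because $|S_j|\le1$. Fix such a $\nu$. Then $\mathcal T$ is a trap.

**Step 6: Conclusion.** Choose $y_0$ in the interior of $\mathcal A$ with $\|y_0\|<1$. Start from $y=y_0$, $\theta_i=\theta^\circ(\phi_i(y_0))$ and $p=0$. This is an interior point of $\mathcal T$, and its spectral norm is below $R$ by Lemma 13(a).

Nothing in the construction depends on $T$ or on the tuning. By Lemma 11(b), with probability tending to one, $x_t\in\mathcal T$ for all $t\le T$. Now (13) and (15) prove (b) with $\delta=\zeta^2$. ∎

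## Appendix F. Proof of Theorem 7

**Step 1: The problem.** Assume $\gamma\le1$. Apply Lemma 13 with $R=K$, $r=1$ and accuracy $\gamma/3$, so that $\zeta\le\gamma/3$. Repeat the construction of Appendix E with three changes: take $N=1$, take $f=W$, and replace the condition $\|\Delta_1\|\le\zeta$ in $\mathcal T$ by $\|\Delta_1\|\le K$.

On this compact set,
$$\nabla_yW=\nabla f_0+\mathcal O(\nu),\qquad\nabla_{\theta_1}W=-\nu^3s(\phi_1)+\mathcal O(\nu^4),\qquad\nabla_pW\ne0 .$$
So (14) holds, and Steps 4–5 of Appendix E apply. For small $\nu$, the set $\mathcal T$ is a trap. By (16), the function $V=\frac12\|\Delta_1\|^2$ satisfies
$$\langle\nabla V,F\rangle\le-d_0c\zeta^2/4\qquad\text{on }\mathcal T\cap\{\|\Delta_1\|\ge\zeta\}.$$

**Step 2: Attraction.** Start from $(y_0,0,0)$, with $y_0$ as in Appendix E. This point has spectral norm below $1$. It is interior to $\mathcal T$, since $\|\theta^\circ\|<K$.

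Work on the event of Lemma 11, with $T$ large. After time $t_0$, every step that starts with $\|\Delta_1\|\ge\zeta$ lowers $V$ by at least $\eta d_0c\zeta^2/8$. Every step changes $\Delta_1$ by $\mathcal O(\eta)$. Since $\eta(T-t_0)\to\infty$, the norm $\|\Delta_1\|$ falls below $\zeta$ at some time in $[t_0,T]$ and afterward stays below $2\zeta$. By Lemma 13(a),
$$\|\Theta_T\|_2\ge\min_\phi\|\theta^\circ(\phi)\|-2\zeta\ge K-\gamma.\qquad∎$$
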